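# Experience Generalization against an Adaptive Optimal Opponent: the Price of a Wrong Similarity in Fixed-Horizon Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spreading each experience over similar states accelerates reinforcement learning when the similarity is right, and can ruin it when the similarity is wrong. We determine the best compromise between these outcomes, up to logarithmic factors, in episodic alternating Markov games. The number $H$ of rounds and the number of learner's actions are fixed, and the $S$ states of each round are grouped into $m$ classes. The opponent picks initial states adaptively and makes optimal replies, breaking ties adaptively.

Let $T$ be the number of episodes, and let $\max\{\sqrt{mT},S^{5/3}\}\le B\le\sqrt{ST}$. Suppose that a learner has regret at most $B$ whenever the classes preserve the optimal action values. We prove that its worst-case regret is at least of order $\sqrt{ST}+KT/B$, where $K=S^{1-3^{-H}}$ if $m\le S^{2/3}$ and $K=S(m/S)^{3^{1-H}}$ otherwise. A new algorithm, Minimax-QA, attains this trade-off. In particular, for $m\le S^{1/3}$ and $T\ge S^{10/3}$, the largest factor by which generalization can reduce regret at no worst-case cost is $S^{1/3^H}$. If the opponent may also make suboptimal replies, the lower bound holds with $K=S$.

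**Categories and Subject Descriptors**

I.2.6 [**Artificial Intelligence**]: Learning; I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence

**General Terms**

Theory, Algorithms

**Keywords**

Markov games, experience generalization, state aggregation, model selection, regret.

## 1. INTRODUCTION

Reinforcement learning (RL) with a lookup table is slow because every state must be learned from its own visits. Experience generalization shortens the process by letting one transition update all the states that the designer regards as similar [20]. Ribeiro, Pegoraro and Costa [19] brought this mechanism to Littman's Markov games [13] with the Minimax-QS algorithm. They proved convergence when the spreading fades quickly enough, and observed faster early learning in a soccer simulator. They also warned that a badly chosen similarity is harmful, and left its adaptation to the task for future work.

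A convergence theorem does not say how much of the acceleration can be kept by a learner that must also survive a wrong similarity. Regret makes the question precise. With $S$ states per round and $T$ episodes, a lookup table has regret of order $\sqrt{ST}$. Spreading over $m$ correct classes gives $\sqrt{mT}$, while spreading over incorrect ones can give regret linear in $T$. The learner can test the similarity as it plays, but in a game the opponent takes part in selecting the evidence.

This paper finds the resulting trade-off for alternating games with a fixed number $H$ of rounds and a fixed number of learner's actions, against an adaptive opponent whose replies are optimal. Put

$$K=S\left(\frac{\max\{m,S^{2/3}\}}{S}\right)^{3^{1-H}},\qquad(1)$$

and let

$$\max\{\sqrt{mT},\,S^{5/3}\}\le B\le\sqrt{ST}.\qquad(2)$$

Up to logarithmic factors, regret $B$ under a correct similarity is compatible with worst-case regret $\sqrt{ST}+KT/B$, and with nothing smaller. For $m\le S^{2/3}$ and $H=1,2,3,\dots$, the price $K$ is $S^{2/3},S^{8/9},S^{26/27},\dots$. Each additional round takes a cube root of the ratio $S/K$, because the opponent can use the errors of one round to conceal larger errors in the round before it.

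Our problem is one of online model selection. Dong, Van Roy and Zhou [6] obtained the rate $\sqrt{mT}$ for a single agent whose aggregation is known to be correct. Square-root regret against arbitrary opponents has recently been obtained for tabular games [14], with no similarity involved. Selection among state representations has been studied in stationary environments [15]. Tests that detect a wrong model faster than a larger one can be learned appear in contextual bandits [7], [17], and costless selection is possible under structural conditions [10]. These bandit results assume independent, identically distributed contexts.

General methods for combining learners [18], [16] give trade-offs of the form $(B,\,ST/B)$, that is, $K=S$. Trade-offs of this form are optimal for a favored bandit arm [11] and for nested policy classes [16]. The closest work is that of Marinov and Zimmert [16], whose upper and lower bounds allow adaptively chosen contexts. Their adaptive lower bound demands low regret against the small class even when that class is wrong. We demand the fast rate only when the similarity is right, and the answer changes. To our knowledge, both of our bounds are new even for $H=1$.

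## 2. GAMES, SIMILARITY AND REGRET

We describe the games and the opponent first, and then the prior knowledge given to the learner.

### 2.1 Alternating Markov Games

An episode has rounds $h=1,\dots,H$, each with its own set of $S$ states. In state $s$ the learner chooses one of $A\ge2$ actions $a$. The opponent sees it and chooses a reply $\bar a$. A reward $r\in[-1,1]$ and the next state $s'$ are then drawn from an unknown law depending on $(s,a,\bar a)$. With $V^*=0$ after round $H$, define

$$Q^*(s,a)=\min_{\bar a}\mathbb E[r+V^*(s')\mid s,a,\bar a],\qquad V^*(s)=\max_aQ^*(s,a).$$

The set of replies is arbitrary, provided the minima are attained.

The opponent knows the game, the learner's algorithm and the history. It chooses the first state of every episode. We call it *competent* if its replies always attain the minimum above. It may choose among such replies in any way. For a competent opponent, the variable

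$$\xi=r+V^*(s')-Q^*(s,a)\qquad(3)$$

has mean zero given everything up to and including the learner's action. Also $|\xi|\le2H$.

The *regret* is the expectation of $V^*(s_1)-\sum_hr_h$, summed over $T$ episodes. Against a competent opponent, it equals the expected sum of the nonnegative *losses* $V^*(s_h)-Q^*(s_h,a_h)$.

### 2.2 Similarity

A *similarity* partitions the states of each round into $m$ nonempty classes. In the language of [19], it is a spreading function equal to one within a class and zero outside. It is *valid* if $Q^*(\cdot,a)$ is constant on each class for every $a$. Rewards and transitions need not be similar within a class.

Let $L=\log(2T)$. We write $f\lesssim g$ for $f\le CL^Cg$. Here and below, $C$ and $c$ denote positive constants depending only on $H$ and $A$. Note that (2) implies $S\le T$ and $B/T\le S^{-2/3}$.

## 3. AUDITING THE SPREADING MECHANISM

Minimax-QA, where A stands for audited, spreads experience fully until a statistical test objects. It then switches to a lookup table. This overall scheme is familiar from [7]. The new elements are the test and the way its data are gathered.

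**Tables.** We use optimistic Q-learning [9], [6] with updates in batches [21]. A table $W$ has one entry for each action and each class of some partition, with initial value $H$. Put $W(s)=\max_aW(s,a)$, and $W=0$ after round $H$.

*Feeding* a step $(s,a,r,s')$ gives the target $r+W(s')$ to the entry of $(s,a)$, where $W$ is the table at the start of the episode. An entry collects targets in batches of sizes $1,2,4,\dots$. When a batch of size $n$ is complete, we compute its mean plus $\kappa/\sqrt n$ and round up to a multiple of $1/T$. This number replaces the entry if it is smaller. Here $\kappa=C_0\sqrt L$ for a large constant $C_0$. All entries stay in $[-H,H]$.

The algorithm keeps a table $U$ on the similarity classes and a table $F$ on single states.

**Levels.** Let $\Delta=B/T$. The *levels* are $\Delta,2\Delta,4\Delta,\dots,\varepsilon$, where $\varepsilon$ is the last such number not exceeding $S^{-2/3}$. Each episode proceeds as follows.

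1. Set $G_0=\Delta$.
2. In round $h$ and state $s$, put $\mathrm{gap}(a)=U(s)-U(s,a)$. Let $G(a)$ be the largest level not exceeding $\max\{G_{h-1},\mathrm{gap}(a)\}$. Call $a$ *eligible* if $F(s,a)\ge\min\{U(s),F(s)\}$.
3. Give each eligible action probability $G_{h-1}/(A\,G(a))$, and give the remaining probability to a $U$-greedy action. Draw $a_h$ and set $G_h=G(a_h)$.
4. After the episode, feed all its steps to $U$. Feed to $F$ the steps with $G_h=\varepsilon$.
5. Run the audits below. If one fails, raise the *alarm*. From then on, play greedily with a new table on single states, feeding it every step.

Step 3 is inverse gap weighting [2], modified so that a costly action raises the exploration level for the rest of the episode.

**Audits.** There is one audit for each round $h$, level $G$, and pair of powers of two $k,w$ with $1\le k\le T$ and $2\le w\le2S^{1/3}$. Its *observations* are the episodes $t$ so far with $G_h=G$. Observations with the same pair $z_t=(s_h,a_h)$ form a *stream*, so there are at most $SA$ streams.

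Cut each stream into consecutive *blocks* of length $k$, and let $j_t\ge1$ be the index of the block containing $t$. A bar denotes the average over the preceding block of the same stream, or zero if $j_t=1$. Put

$$\omega_t=\frac{j_t-1}{w}\,\mathbf 1\{j_t\le w\},\qquad \Lambda=\max\{G,\,3\kappa/\sqrt k\},$$

and let $\psi$ denote clipping to $[-\Lambda,\Lambda]$.

Let $U_t$ be the table used in episode $t$. Let $u$ range over functions of a class and an action of round $h$ whose values are multiples of $1/T$ in $[-H,H]$. Define

$$y_t=r_h+U_t(s_{h+1})-u(z_t),\qquad x_t=\omega_t\,\psi(\bar y_t).$$

Set $m_H=1$, and $m_h=m$ for $h<H$. The audit *passes* if

$$\min_u\sum_t\Big[x_ty_t+\big(U_t(z_t)-u(z_t)\big)^2\Big]\le C_1L^2\big(m+\sqrt{m_hSw}\big),\qquad(4)$$

where $C_1$ is a large constant chosen after $C_0$. The minimization separates over the $mA$ values of $u$, so the algorithm runs in time polynomial in $S$ and $T$.

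The audit asks whether recent errors at a state predict its next error, a signal long used for adapting learning rates [8]. It looks back only one block, so that an opponent who stops visiting a state can withhold only a small part of the evidence.

## 4. REGRET OF MINIMAX-QA

This section establishes the upper bound.

PROPOSITION 1. *Fix $H$ and $A$, and let $B$ satisfy (2). Against every competent opponent, Minimax-QA has regret $\lesssim B$ if the similarity is valid. In every game, its regret against such an opponent is $\lesssim\sqrt{ST}+KT/B$.*

The exponent comes from a balance between two effects. With $w$ blocks per stream, the opponent can hide a total squared error of about $S/w$ by abandoning states. If the next round has total squared error $Y$, it can hide a further $\sqrt{YSw}$ by letting that error enter the targets. The best $w$ leaves $S^{2/3}Y^{1/3}$.

### 4.1 Concentration

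We rely on two standard martingale bounds.

THEOREM 1. *Each of the following holds with probability at least $1-\delta$, simultaneously for all partial sums.*

*(a) [1] If the $\xi_t$ are martingale differences with $|\xi_t|\le b$, the $x_t$ are predictable, and $V=1+\sum x_t^2$, then $(\sum x_t\xi_t)^2\le2b^2V\log(\sqrt V/\delta)$.*

*(b) If the $v_t\in[0,b]$ are adapted, then $\sum\mathbb E[v_t\mid\text{past}]\le2\sum v_t+2b\log(1/\delta)$.*

Part (b) is Ville's inequality applied to the supermartingale $\exp\sum(\mathbb E[v_t\mid\text{past}]/2b-v_t/b)$.

We analyze the run in which alarms are recorded but ignored. It agrees with the true run up to the first alarm. Suppressing the episode index, put

$$e_h=(Q^*-U_t)(s_h,a_h),\qquad d_h=(V^*-U_t)(s_h),\qquad d_{H+1}=0.$$

In an audit of round $h$ we then have

$$y_t=\theta_t+c_t+\xi_t,\qquad\theta_t=(Q^*-u)(z_t),\qquad c_t=-d_{h+1}.\qquad(5)$$

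Here $\xi_t$ is given by (3), and $\theta_t$ is constant along each stream.

We apply (a) to the indicator of every batch and every block, and to the weights $x_t^0=\omega_t\psi(\bar\xi_t)$ of every audit. If the similarity is valid, we also apply it to the weights $x_t$ obtained when $u$ is $Q^*$ rounded to the grid. There are polynomially many such sequences. For large $C_0$, all of them satisfy

$$\Big|\sum x_t\xi_t\Big|\le\kappa\sqrt{\max\Big\{1,\sum x_t^2\Big\}}.\qquad(6)$$

Lemma 4 uses two further weight sequences for each audit and each $u$. There are at most $(2HT+1)^{mA}$ choices of $u$, so these sequences satisfy, for all $u$ at once,

$$\Big|\sum x_t\xi_t\Big|\lesssim\sqrt{m\Big(1+\sum x_t^2\Big)}.\qquad(7)$$

Part (b) is used a bounded number of times. All these bounds hold together with probability at least $1-1/T$. We work on this event, since its complement contributes only a constant to the regret.

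Errors will be measured by $\rho_G(v)=\min\{v^2,G|v|\}$. This function increases with $G$ and satisfies $\rho_G(v+v')\le4\rho_G(v)+4\rho_G(v')$. The convex function equal to $v^2$ for $|v|\le G$ and to $2G|v|-G^2$ elsewhere lies between $\rho_G$ and $2\rho_G$. Hence $\rho_G$ of an average is at most twice the average of $\rho_G$.

### 4.2 Tables and Action Selection

LEMMA 1. *Let $W$ be a table on a valid partition with $M$ classes per round. Suppose that after each fed step, the next step of the episode is also fed and takes a $W$-greedy action with probability at least $1/A$. Then $W\ge Q^*$ at all times, and*

$$\sum_{\text{fed steps}}\Big[(W-Q^*)(s_h,a_h)^2+(W-V^*)(s_{h+1})^2\Big]\le CML^2.$$

*Proof.* A target equals $Q^*+\xi+(W-V^*)(s')$. By (6), the mean of $\xi$ over a batch of size $n$ is at most $\kappa/\sqrt n$ in absolute value. Induction on the updates gives $W\ge Q^*$.

After such a batch, the entry exceeds $Q^*$ by at most $3\kappa/\sqrt n$ plus the batch mean of $(W-V^*)(s')$. The next batch has size $2n$. Its squared excesses therefore sum to at most $36\kappa^2+4\sum(W-V^*)(s')^2$, where the sum runs over the earlier batch. Adding over batches and entries of round $h$ gives

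$$\sum(W-Q^*)(s_h,a_h)^2\le CML^2+4\sum(W-V^*)(s_{h+1})^2.$$

If $a$ is $W$-greedy, then $0\le(W-V^*)(s)\le(W-Q^*)(s,a)$. By Theorem 1(b), the last sum is at most $CL$ plus $2A$ times the left-hand side for round $h+1$. Backward induction on $h$ completes the proof. ∎

The lemma applies to $U$ when the similarity is valid. It always applies to $F$: once the level is $\varepsilon$ it stays there, and an $F$-greedy action is always eligible.

For a given episode $\tau$, let $X_h=\sum_{t\le\tau}\rho_{G_h}(e_h)$.

LEMMA 2. *For all $h$ and $\tau$, $\ \sum_{t\le\tau}\rho_{G_{h-1}}(d_h)\lesssim1+X_h$.*

*Proof.* Write $G=G_{h-1}$ and $s=s_h$. By Theorem 1(b), it suffices to show $\rho_G(d_h)\le A\,\mathbb E\,\rho_{G_h}(e_h)$, with the expectation taken over $a_h$.

If $d_h\le0$, the $U$-greedy action has $e_h\le d_h$ and probability at least $1/A$, which gives the claim.

If $d_h>0$, let $a$ be optimal. It is eligible because $F(s,a)\ge V^*(s)>U(s)$, and its error is $e=d_h+\mathrm{gap}(a)$. If $G(a)=G$, it has probability at least $1/A$ and the claim follows. Otherwise $G(a)\le\mathrm{gap}(a)\le e$. Its contribution to the expectation is then at least

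$$\frac{G}{A\,G(a)}\,G(a)\,e\ \ge\ \frac{\rho_G(d_h)}{A}.\qquad∎$$

### 4.3 Properties of the Audit

LEMMA 3. *If the similarity is valid, every audit passes.*

*Proof.* Take $u$ to be $Q^*$ rounded to the grid, so that $|\theta_t|\le1/T$. Lemma 1 gives $\sum(U_t(z_t)-u(z_t))^2\le CmL^2$. It also gives $\sum(\theta_t+c_t)^2\le Cm_hL^2$, since $c_t=0$ when $h=H$.

At most $SAwk$ observations have $\omega_t>0$, and $|\bar\xi_t|\le\kappa/\sqrt k$ by (6). Hence $\sum x_t^2\le Cm_hL^2+2SAw\kappa^2$. Now (5), (6) and the Cauchy–Schwarz inequality give (4) for large $C_1$. ∎

The next lemma is the main step. It makes no assumption on the similarity.

LEMMA 4. *Fix $h,G,w$, and suppose that the corresponding audits pass for all $k$ after episode $\tau$. With sums taken over their observations, let $Y=\sum\rho_G(d_{h+1})$. Then*

$$\sum\rho_G(e_h)\lesssim\Phi+wY,\qquad\text{where}\quad\Phi=m+\frac Sw+\sqrt{(m_h+Y)Sw}.$$

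*Proof.* Fix $k$, and let $u$ attain the minimum in (4). Write $\rho=\rho_\Lambda$, so that $\rho(v)=v\psi(v)\ge\psi(v)^2$. Put

$$\nu=\frac\kappa{\sqrt k},\quad\Gamma=\sum\omega_t\rho(\theta_t),\quad\Pi=\sum\big(U_t(z_t)-u(z_t)\big)^2,\quad Y'=\frac\Lambda GY.$$

We have $\sum\rho(c_t)\le Y'$. Each block precedes at most $k$ observations, so $\sum\omega_t\rho(\bar c_t)\le2Y'$.

*Step 1: the signal.* Let $\theta^\circ=\theta\,\mathbf 1\{|\theta|\le2\nu\}$. We claim that for all real $\theta,c$ and all $|\xi|\le\nu$,

$$\theta\,\psi(\theta+c+\xi)\ge\tfrac14\rho(\theta)+\theta^\circ\xi-8\rho(c).\qquad(8)$$

If $|\theta|\le2\nu$, then $\psi(\theta+\xi)=\theta+\xi$, and adding $c$ changes $\psi$ by at most $2|\psi(c)|$. The left side is thus at least $\theta^2+\theta\xi-2|\theta\psi(c)|\ge\theta^2/2+\theta\xi-2\rho(c)$.

Otherwise, by symmetry, let $\theta>2\nu$, so that $\theta+\xi\ge\theta/2$. If $|c|\le\theta/4$, the left side is at least $\theta\psi(\theta/4)\ge\rho(\theta)/4$. If $|c|>\theta/4$, it is at least $-\theta|\psi(c)|\ge-4\rho(c)$, while $\rho(\theta)\le16\rho(c)$. This proves (8). Summing it with weights $\omega_t$ gives

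$$\sum x_t\theta_t\ge\tfrac14\Gamma+\mathcal L-16Y',\qquad\text{where}\quad\mathcal L=\sum\omega_t\theta_t^\circ\bar\xi_t.\qquad(9)$$

*Step 2: abandoned streams.* The sum $\mathcal L$ is not a martingale, because the opponent sees a block before deciding whether the next one takes place. We compare it with

$$\mathcal M=\sum\frac{j_t}{w}\,\mathbf 1\{j_t<w\}\,\theta_t^\circ\,\xi_t,$$

whose weights are predictable for each fixed $u$.

For a nonempty stream $z$, let $J_z$ be the index of its last block, capped at $w$. A block followed by a complete block contributes equally to $\mathcal L$ and $\mathcal M$. Blocks of index at least $w$ contribute to neither. So only blocks $J_z-1$ and $J_z$ can differ, and by (6) they differ by at most $2(J_z/w)|\theta_z^\circ|\kappa\sqrt k$ in total.

Put $P=\sum_zJ_z^2k(\theta_z^\circ)^2/w$. The Cauchy–Schwarz inequality gives $|\mathcal L-\mathcal M|\le2\kappa\sqrt{PSA/w}$. The squared weights of $\mathcal M$ sum to at most $P$, so (7) gives $|\mathcal M|\lesssim\sqrt{m(1+P)}$.

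Stream $z$ contributes at least $(J_z-1)(J_z-2)k(\theta_z^\circ)^2/(2w)$ to $\Gamma$. If $J_z\ge3$, its term in $P$ is at most nine times this. If $J_z\le2$, its term is at most $16\kappa^2/w$. Therefore $P\lesssim\Gamma+S/w$, and

$$|\mathcal L|\lesssim\sqrt{(m+S/w)(1+\Gamma+S/w)}.\qquad(10)$$

*Step 3: noise and errors of the next round.* Write $x_t=x_t^0+x_t'$. We have $\sum(x_t^0)^2\le SAw\kappa^2$. Also $|x_t'|\le2\omega_t(|\psi(\theta_t)|+|\psi(\bar c_t)|)$, so $\sum(x_t')^2\le8\Gamma+16Y'$. Applying (6) to $x^0$, which does not depend on $u$, and (7) to $x'$, we get

$$\Big|\sum x_t\xi_t\Big|\lesssim\sqrt{Sw}+\sqrt{m(1+\Gamma+Y')}.\qquad(11)$$

The terms with $|c_t|\le G$ have $\sum c_t^2\le Y$. The others have $\sum|c_t|\le Y/G$. Since $|x_t|\le\Lambda$,

$$\Big|\sum x_tc_t\Big|\lesssim\sqrt{Y(Sw+\Gamma+Y')}+Y'.\qquad(12)$$

Substituting (5) and (9)–(12) into (4) yields $\Gamma+\Pi\lesssim\Phi+Y'+\sqrt{(\Phi+Y')\Gamma}$. Hence $\Gamma+\Pi\lesssim\Phi+Y'$.

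*Step 4: summing over streams.* Let $I_k$ consist of the observations in streams whose length lies in $[wk,2wk)$. In such a stream the weights $\omega_t$ sum to $k(w-1)/2$, which is at least one eighth of its length. As $e_h=\theta_t+u(z_t)-U_t(z_t)$,

$$\sum_{I_k}\rho_\Lambda(e_h)\le32\Gamma+4\Pi\lesssim\Phi+\frac\Lambda GY.\qquad(13)$$

If $\Lambda\le wG$, this gives $\sum_{I_k}\rho_G(e_h)\lesssim\Phi+wY$. Otherwise $\Lambda=3\nu$, and separating the cases $|v|\le\Lambda/w$ and $|v|>\Lambda/w$ shows that

$$\rho_G(v)\le(\Lambda/w)^2+(wG/\Lambda)\,\rho_\Lambda(v).$$

Since $|I_k|\le2SAwk$, the first term sums to at most $18\kappa^2SA/w$. By (13), the second sums to $\lesssim\Phi+wY$.

There are $O(L)$ values of $k$. Finally, streams shorter than $w$ contribute at most $SAw\cdot2H\varepsilon\lesssim S/w$, because $w^2\varepsilon\le4$. ∎

### 4.4 A Proof of Proposition 1

Let $\tau+1$ be the episode after which the first alarm is raised, with $\tau=T$ if there is none. We bound the errors up to $\tau$, then the losses up to $\tau$, and then the remaining losses.

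Define $K_H=\max\{m,S^{2/3}\}$ and $K_h=S^{2/3}K_{h+1}^{1/3}$. Then $m\le K_H\le\dots\le K_1=K\le S$. We claim that $X_h\lesssim K_h$.

For $h=H$ we have $Y=0$ and $m_H=1$. Lemma 4 with $S^{1/3}<w\le2S^{1/3}$, summed over the $O(L)$ levels, gives the claim. For $h<H$, Lemma 2 and induction give $Y\lesssim K_{h+1}$. Take $w$ to be the smallest power of two exceeding $(S/K_{h+1})^{1/3}$. Then $m$, $S/w$, $\sqrt{K_{h+1}Sw}$ and $wK_{h+1}$ are all $O(K_h)$, and Lemma 4 again gives the claim.

Next, consider the loss of one step, which equals $d_h+\mathrm{gap}(a_h)-e_h$. If $G_h<\varepsilon$ or $a_h$ is $U$-greedy, then $\mathrm{gap}(a_h)<2G_h$. In the remaining case $a_h$ is eligible, so $F(s_h,a_h)\ge V^*(s_h)-|d_h|$. The loss is then at most $|d_h|+f_h$, where $f_h=(F-Q^*)(s_h,a_h)$. Thus in every case the loss is at most

$$|d_h|+|e_h|+2G_h+f_h\mathbf 1\{G_h=\varepsilon\}.$$

For every level $G$ we have $|v|\le G+\rho_G(v)/\Delta$. Also $f_h\le\varepsilon+f_h^2/\varepsilon$. By Lemma 2, and Lemma 1 for $F$, the losses up to episode $\tau$ sum to

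$$\lesssim\ \sum_{t\le T}\sum_hG_h+\frac{1+\sum_hX_h}{\Delta}+\frac S\varepsilon.\qquad(14)$$

Step 3 of the algorithm gives $\mathbb E[G_h\mid\text{past}]\le2G_{h-1}$, so the first term has expectation $O(T\Delta)=O(B)$. The last term is at most $2S^{5/3}\le2B$.

If the similarity is valid, then $\tau=T$ by Lemma 3 and $X_h\lesssim m$ by Lemma 1. The regret is $\lesssim B+mT/B\le2B$.

In general, (14) has expectation $\lesssim B+KT/B$. Episode $\tau+1$ adds a constant. Afterwards the learner is greedy for a new table $W$, to which Lemma 1 applies conditionally on the history at the alarm. Each loss is then at most $(W-Q^*)(s_h,a_h)$. By the Cauchy–Schwarz inequality, these losses sum to $\lesssim\sqrt{ST}$. Since $B\le\sqrt{ST}$, the proof is complete. ∎

## 5. LOWER BOUNDS IN A MASKING GAME

We now show that no learner does better. The learner may observe the replies and may use unlimited computation.

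PROPOSITION 2. *Fix $H$, $A$ and any similarity with $m$ classes per round, and let $B$ satisfy (2). Suppose that a learner has regret at most $B$ against every competent opponent in every game for which the similarity is valid.*

*(a) For some game and some competent opponent, its regret is at least $c\big(\sqrt{ST}+KT/(B\log2S)\big)$. The logarithm can be omitted if $m\le S^{2/3}$.*

*(b) For some game and some opponent, not necessarily competent, its regret is at least $cST/B$.*

As in [16], the opponent withdraws states about which the learner has learned too much. Here it withdraws them at random, in a way that erases the evidence about the states it keeps. This is the splitting of posteriors of Aumann and Maschler [4]. Between withdrawals, it uses its replies to cancel the predictable part of each reward.

### 5.1 Setup

The bound $c\sqrt{ST}$ is classical: the opponent cycles through $S$ independent two-armed bandit problems [3]. It implies the proposition when $S$ is bounded, so assume that $n_0=(S-1)/(16H)\ge1$.

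**Scales.** Given $0<\lambda_{H+1}\le n_0$, define

$$\lambda_h=n_0^{2/3}\lambda_{h+1}^{1/3},\qquad N=\lceil256B^2/\lambda_1\rceil,\qquad\delta_h=\sqrt{\lambda_h/N}.$$

Since $B\ge S\ge\lambda_1$, we have $\delta_{H+1}\le\dots\le\delta_1\le1/16$, and

$$N\delta_h^3=n_0\delta_{h+1},\qquad N\delta_1\ge16B,\qquad\delta_1\ge\lambda_1/(23B).\qquad(15)$$

Our aim is regret at least $c\lambda_1T/B$. If $N>T/100$, this quantity is $O(\sqrt{ST})$ and the classical bound suffices. So assume $N\le T/100$.

**Games.** The actions are $a=\pm1$, and any further action copies one of them. Each round has $S-1$ *cells* and one spare state. In rounds $h\ge2$ the spare state is *idle*: it pays zero and leads to the next idle state. In round 1 it copies a cell and is never used.

Put $v_{H+1}=0$ and $v_h=\delta_h+v_{h+1}/2$. In round 1, action $-1$ is *safe*: it pays $(\delta_1+v_2)/2$ and leads to the idle state. Every other action at a cell is a *trial*.

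A reply to a trial in round $h$ consists of a number $q$ with $|q|\le\delta_{h+1}/2$ and, if $h<H$, a cell of the next round. The game moves to that cell with probability $1/2+q/v_{h+1}$, and to the idle state otherwise.

Each cell $z$ of round $h$ carries an independent, uniformly random value $\theta_z=\pm\delta_h$. A trial pays $\pm1$. We consider three games, which differ only in the mean of this payment.

| Game | Mean for $h<H$ | Mean for $h=H$ |
|---|---|---|
| null | $0$ | $0$ |
| hybrid | $a\theta_z-q$ | $a\theta_z-q$ |
| hidden | $a\theta_z-q$ | $a\theta_z$ |

In the null game, every trial has value zero whatever the reply. Every similarity is valid, and a trial in round 1 loses at least $\delta_1/2$.

In the hidden game, backward induction shows that a trial has value $a\theta_z+v_{h+1}/2$ whatever the reply, and that cells of round $h\ge2$ have value $v_h$. The safe action loses $\delta_1/2$ when $\theta_z>0$. In both of these games, every opponent is competent.

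**Opponent.** For each round, the opponent keeps a current cell $z_h$ and a number $\beta_h$, initially zero. It starts each episode at $z_1$. To a trial $a$ in round $h$ it replies with $q=a\beta_h$ and the cell $z_{h+1}$. On seeing the payment $r$, it updates

$$\beta_h\leftarrow\beta_h+ar(\delta_h^2-\beta_h^2).\qquad(16)$$

If now $|\beta_h|>\delta_{h+1}/2$, it performs a *reset*. It first *retires* $z_h$, replacing it by an unused cell, with the following probability:

- in the null game, $|\beta_h|/\delta_h$;
- in the other games, $2|\beta_h|/(\delta_h+|\beta_h|)$ if $\theta_{z_h}\beta_h>0$, and zero otherwise.

It then sets $\beta_h=0$. Thus $|\beta_h|\le\delta_{h+1}/2$ whenever a reply is made, and $|\beta_h|\le\delta_h$ at all times.

The construction *stops* at the end of the episode containing the $N$th trial of round 1, or the retirement of the last cell of some round. Afterwards the opponent makes any minimizing replies. The *transcript* records the play and the retirements up to the stop.

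### 5.2 Results

LEMMA 5. *The transcript has the same law in the null and hybrid games. In the hybrid game, the expected number of safe actions taken before the stop at cells with $\theta_z>0$ is at least $0.18T$.*

*Proof.* We show by induction that in the hybrid game, given the transcript so far, the values $\theta_z$ of unretired cells are independent, with mean $\beta_h$ for the current cells and mean zero for unused ones.

Drop the index $h$. The payment $r$ has likelihood $(1+ra(\theta-\beta))/2$. Its average over $\theta$ is $1/2$, as in the null game. The posterior mean of $\theta$ is $\beta+ar(\delta^2-\beta^2)$, in agreement with (16).

At a reset, the sign of $\theta$ agrees with that of $\beta$ with probability $(\delta+|\beta|)/2\delta$. So the cell is retired with probability $|\beta|/\delta$, again as in the null game. For each sign of $\theta$, the probability of having that sign and being kept is $(\delta-|\beta|)/2\delta$. A kept cell therefore has posterior mean zero.

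Each of these likelihoods involves a single cell, and transitions depend only on the replies. This completes the induction and proves the first statement.

Now work in the null game. The regret there is at most $B$. By Markov's inequality and (15), the probability of $N$ trials in round 1 is at most $2B/(N\delta_1)\le1/8$.

Each trial in round $h$ raises $\beta_h^2$ by at most $\delta_h^4$ in expectation, and there are at most $N$ such trials. Hence the values of $\beta_h^2$ at resets have expected sum at most $N\delta_h^4$. At a reset, $|\beta_h|/\delta_h\le2\beta_h^2/(\delta_h\delta_{h+1})$. The expected number of retirements in round $h$ is therefore at most

$$2N\delta_h^3/\delta_{h+1}=2n_0=(S-1)/(8H).$$

So some round runs out of cells with probability at most $1/8$.

With probability at least $3/4$, then, there is no stop, and at least $T-N\ge0.99T$ actions are safe. The same holds in the hybrid game. There, at each safe action before the stop, the conditional probability that $\theta_{z_1}>0$ is $(1+\beta_1/\delta_1)/2\ge1/4$. The expected count is at least $\frac14\cdot\frac34\cdot0.99T>0.18T$. ∎

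*Proof of Proposition 2(a) for $m\le S^{2/3}$.* Take $\lambda_{H+1}=1/256$, so that $\lambda_1\ge cS^{1-3^{-H}}$.

Two $\pm1$ variables with means $x,x'\in[-\frac12,\frac12]$ have relative entropy at most $\frac43(x-x')^2$. The hybrid and hidden games differ only in the payments of round $H$. There are at most $N$ of these before the stop, and their means differ by at most $\delta_{H+1}/2$. By the chain rule, the joint laws of the $\theta_z$ and the transcript have relative entropy at most $\lambda_{H+1}/3$. By Pinsker's inequality, their total variation distance is at most $1/32$.

In the hidden game, the count in Lemma 5 thus has expectation at least $0.18T-T/32\ge T/8$. For some values of the $\theta_z$, the regret is at least $\delta_1T/16\ge c\lambda_1T/B$. ∎

*Proof of Proposition 2(b).* Use the construction with one round, followed by rounds in which all states are idle. Take $\lambda_2=n_0/8$, so that $\lambda_1=n_0/2$ and $|q|\le\delta_1/4$.

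Let the learner play the hybrid game itself. A trial now has minimax value $\theta_z-\delta_1/4$, so the safe action loses $\delta_1/4$ when $\theta_z>0$. The opponent's suboptimal replies give back at most $\delta_1/2$ in each of at most $N$ trials. By Lemma 5, for some values of the $\theta_z$ the regret is at least

$$0.18T\delta_1/4-N\delta_1/2\ \ge\ 0.04\,\delta_1T\ \ge\ cST/B.\qquad∎$$

### 5.3 Many Classes

It remains to prove (a) for $m>S^{2/3}$. If $H=1$, then $KT/B\le\sqrt{mT}$ and the classical bound suffices. For $H\ge2$ we replace the last round, using the moment-matching method of [12].

THEOREM 2. [5, Lemma 1] *For every even $D\ge2$ there are probability laws $P_0,P_1$ on $[-1,1]$ whose moments agree up to order $D$ and which satisfy $\zeta:=\mathbb E_{P_1}|x|-\mathbb E_{P_0}|x|\ge c/D$.*

Let $D=2\lceil\log_2S\rceil$ and $m'=m-2$. Define $\eta$ by $N\eta^2=10^{-4}m'/H$, and put $\delta_H=\eta\zeta/2$. Then $\lambda_H=N\delta_H^2$ does not depend on $N$, and $cm/\log^2(2S)\le\lambda_H\le n_0$. Start the recursion for the scales from this value. It gives $\lambda_1\ge cK/\log2S$.

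Let $i=0$ for the null game and $i=1$ for the hidden game. Draw $\phi_1,\dots,\phi_{m'}$ independently from $P_i$ scaled by $\eta$, and let $\bar\phi$ be the average of the $|\phi_j|$. In round $H$, all states of a class behave alike:

- the class of the idle state pays zero;
- one *balancing* class pays $\pm1$ with mean $2i\delta_H-\bar\phi$;
- the $j$th remaining class pays $a$ times a random sign with mean $\phi_j$.

Replace the move to a named cell of round $H$ by a *lottery*. With probability $1/2$ it leads to a fixed state of the balancing class. Otherwise it leads to a fixed state of one of the $m'$ remaining classes, chosen uniformly. The value of the lottery is exactly $i\delta_H$. So all values in earlier rounds are as in Section 5.1, and every realization of the null game has a valid similarity.

We claim that the outcomes of $N$ lotteries, meaning their destinations and random signs, have laws within total variation $1/32$ for $i=0$ and $i=1$.

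For both values of $i$, the mean of the balancing class has expectation $-\eta\,\mathbb E_{P_0}|x|$ and variance at most $\eta^2/m'$. Replacing this mean by its expectation costs relative entropy at most $\frac43N\eta^2/m'$. It therefore changes each law by at most $0.01$.

After this replacement, condition on the destinations. The classes are then independent. Suppose class $j$ is visited $n_j$ times. Its signs $\epsilon_l$ have density $\mathbb E\prod_l(1+\phi_j\epsilon_l)$ relative to fair signs. Expand the product in the orthonormal monomials of the signs. The coefficients of degree $l\le D$ agree for $i=0,1$, and the others differ by at most $2\eta^l$. Since $\mathbb E\binom{n_j}{l}\le(N/m')^l$, the remaining total variation distance is at most

$$\sum_j\mathbb E\sqrt{\sum_{l>D}\binom{n_j}{l}\eta^{2l}}\ \le\ m'\sqrt{\sum_{l>D}10^{-4l}}\ \le\ 0.01.$$

This proves the claim.

Define the hybrid game as the hidden game with the null lottery. Lemma 5 holds unchanged, with cells in rounds $1,\dots,H-1$. At most $N$ lotteries take place before the stop, so the joint laws of the $\theta_z$ and the transcript in the hybrid and hidden games are again within $1/32$. As before, some hidden game has regret at least $\delta_1T/16\ge c\lambda_1T/B$. This completes the proof of Proposition 2. ∎

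### 5.4 Consequences

Call a learner *safe* if its regret against competent opponents is $\lesssim\sqrt{ST}$ in every game.

COROLLARY 1. *Fix $H$ and $A$, and let $T\ge S^{10/3}$. Up to logarithmic factors, the least regret that a safe learner can guarantee against competent opponents under a valid similarity is*

$$\sqrt{ST}\,\Big/\min\big\{S/K,\ \sqrt{S/m}\big\}.$$

*For $m\le S^{1/3}$, the denominator is $S^{1/3^H}$.*

*Proof.* Condition (2) now reads $\sqrt{mT}\le B\le\sqrt{ST}$. Proposition 1 with $B=\max\{\sqrt{mT},K\sqrt{T/S}\}$ gives the upper bound. Proposition 2(a) shows that the second term of this maximum is necessary. The classical bound, applied to the $m$ classes, shows the same for the first. ∎

The trade-off also holds for a single agent in an episodic Markov decision process with an unrestricted state space and adversarial initial states. Suppose that the agent has two nested aggregations with $m$ and $S$ classes per round, of which the finer is known to be valid. Proposition 1 applies with the fine classes as states, because its proof uses the dynamics only through (3). For Proposition 2(a), append the list of all pairs $(z_h,\beta_h)$ to the initial state and carry it through the episode. The list determines all replies, and the optimal values do not depend on it.

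## 6. CONCLUSION

We have determined, up to logarithmic factors and in the range (2), the price of relying on a possibly wrong similarity against a competent adaptive opponent. For a fixed horizon, few classes and enough episodes, a polynomial reduction in regret is available at no worst-case cost. Its exponent is divided by three with each additional round. It disappears altogether if the opponent is willing to make inferior moves in order to mislead the learner.

Our analysis treats $H$ and $A$ as constants, and the hidden factors grow exponentially with $H$. It does not cover budgets below $S^{5/3}$, simultaneous moves, or graded spreading functions such as those used in the soccer experiments of [19]. These cases, and an empirical study of the audit, remain for future work.

## 7. REFERENCES

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems*, 2011.

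[2] N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. In *Proceedings of ICML*, 1999.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[4] R. J. Aumann and M. B. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[5] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2):1012–1041, 2011.

[6] S. Dong, B. Van Roy, and Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.

[7] D. J. Foster, A. Krishnamurthy, and H. Luo. Model selection for contextual bandits. In *Advances in Neural Information Processing Systems*, 2019.

[8] R. A. Jacobs. Increased rates of convergence through learning rate adaptation. *Neural Networks*, 1(4):295–307, 1988.

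[9] C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? In *Advances in Neural Information Processing Systems*, 2018.

[10] S. K. Krishnamurthy, A. M. Propp, and S. Athey. Towards costless model selection in contextual bandits: A bias-variance perspective. In *Proceedings of AISTATS*, 2024.

[11] T. Lattimore. The Pareto regret frontier for bandits. In *Advances in Neural Information Processing Systems*, 2015.

[12] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

[13] M. L. Littman. Markov games as a framework for multi-agent reinforcement learning. In *Proceedings of ICML*, pages 157–163, 1994.

[14] J. Liu, H. Luo, L. J. Ratliff, and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.

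[15] O.-A. Maillard, P. Nguyen, R. Ortner, and D. Ryabko. Optimal regret bounds for selecting the state representation in reinforcement learning. In *Proceedings of ICML*, 2013.

[16] T. V. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. In *Advances in Neural Information Processing Systems*, 2021.

[17] V. Muthukumar and A. Krishnamurthy. Universal and data-adaptive algorithms for model selection in linear contextual bandits. arXiv:2111.04688, 2021.

[18] A. Pacchiano, C. Dann, C. Gentile, and P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.

[19] C. H. C. Ribeiro, R. Pegoraro, and A. H. Reali Costa. Experience generalization for concurrent reinforcement learners: the Minimax-QS algorithm. In *Proceedings of AAMAS*, 2002.

[20] C. H. C. Ribeiro and C. Szepesvári. Q-learning combined with spreading: Convergence and results. In *Proceedings of the ISRF-IEE International Conference on Intelligent and Cognitive Systems*, pages 32–36, 1996.

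[21] Z. Zhang, Y. Zhou, and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. In *Advances in Neural Information Processing Systems*, 2020.
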